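\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Srond}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\centerline{Numerical Analysis}
\begin{center}
{\Large Gradient-prolongation commutativity\\ and the energy of coarse edge functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Musy, Nicolas and Perrussel characterized the coarse graphs for which a local edge prolongation commuting with the gradient exists. This note determines how large its energy can be forced to be, under their support constraint, for simple coarse graphs and quasi-uniform meshes of size $h$ of the square or the cube. In dimension three, there are convex nodal supports of size $H$ which carry a nodal basis of bounded scaled energy, while every commuting edge basis, on every coarse graph, has scaled energy at least of order $H/h$. For general supports the worst case is exactly of order $(H/h)^2$, a bound that spanning trees achieve without any minimisation. In dimension three the same factors, capped at $H^{-2}$, bound from below the condition number of a two-level Schwarz method. In the plane there is no loss if the supports have connected complements.

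\medskip\noindent{\bf Résumé}

\noindent{\bf Commutativité entre gradient et prolongement et énergie des fonctions d'arête grossières.}
Sur des maillages quasi uniformes du carré ou du cube, et sous la contrainte de support de Musy, Nicolas et Perrussel, une base nodale d'énergie normalisée bornée peut imposer à toute base d'arête compatible une énergie d'ordre $(H/h)^2$, quel que soit le graphe grossier simple. Cet ordre est optimal.
\end{abstract}

\section*{Version française abrégée}

La connexité de certains sous-graphes du graphe grossier permet de résoudre l'équation \eqref{eq:comm} sous la contrainte \eqref{eq:beta}. Nous cherchons si l'on peut de plus borner l'énergie des fonctions d'arête par celle des fonctions nodales.

En dimension trois, le rotationnel d'un champ grossier ne peut passer d'un recouvrement triple des supports à un autre qu'à travers un recouvrement quadruple. La capacité de ces derniers limite donc l'efficacité de l'espace grossier (proposition~\ref{prop:cap}). Des supports convexes font ainsi perdre un facteur $H/h$ (proposition~\ref{prop:balls}). La proposition~\ref{prop:worst} donne la perte maximale, et la proposition~\ref{prop:plane} traite les supports plans de complémentaire connexe. Des prolongements atteignant ces bornes sont construits à la section~\ref{sec:constr}.

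\section{Introduction}

An algebraic multilevel method for Maxwell's equations starts from the bases $(\phi^h_p)$ and $(\lambda^h_i)$ of the lowest order nodal and edge elements, and forms coarse functions
\[
\phi_n=\sum_p\alpha_{pn}\phi^h_p,\qquad \lambda_e=\sum_i\beta_{ie}\lambda^h_i .
\]
Following Reitzinger and Schöberl~\cite{RS}, one requires
\begin{equation}\label{eq:comm}
G^h\alpha=\beta G^H,
\end{equation}
where $G^h$ and $G^H$ are the edge-node incidence matrices of the mesh and of a coarse digraph $\Srond^H$. Equivalently, $\grad\phi_n=\sum_eG^H_{en}\lambda_e$.

Musy, Nicolas and Perrussel~\cite{MNP} prescribe the supports of the $\phi_n$, and confine $\lambda_e$ to the overlap of the supports attached to the two ends of $e$. They prove that \eqref{eq:comm} is then solvable for every partition of unity $\alpha$ if and only if certain induced subgraphs of $\Srond^H$ are connected. Spanning trees give one solution, and cycles give free parameters, to be fixed by minimising an energy. This is carried out in~\cite{MNPS}, and more recently by Tuminaro and Glusa~\cite{TG}, who use the same sparsity pattern away from Dirichlet boundaries. Whitney's formula gives another solution~\cite{BDV}. Two-level convergence bounds are known for some variants of the method of~\cite{RS}, see~\cite{NP}, and, under a smoothing assumption, for prolongations by harmonic extension~\cite{Shen}. These works concern particular constructions. We know of no earlier lower bound valid for all coarse graphs and all solutions.

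The reason for allowing a general $\alpha$ is that its energy can be made small~\cite{MBV}. One may therefore hope to strengthen the existence theorem of~\cite{MNP}: a nodal basis of bounded energy would yield an edge basis of bounded energy, at least for the best graph and the best $\beta$. We show that this fails in dimension three, even when the supports are balls for the distance of the fine graph, and we find the exact order of the loss.

The obstruction is that the curl of a coarse field has to flow through the places where four supports meet. These places can shrink to points at a bounded cost in nodal energy, but not at a bounded cost in curl energy. The model is familiar from harmonic maps~\cite{BCL}: near the origin of $\mathbb R^3$, the map $x/|x|$ has finite Dirichlet energy, whereas its Jacobian field $x/|x|^3$ is not square integrable.

\section{Notation and statement of the results}

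Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $h\le H\le 1/40$. The fine mesh is conforming and simplicial, with nodes $x_p$. Each of its closed elements has diameter at most $h$ and contains a ball of radius $c_0h$. No boundary condition is imposed. The constants $c,C>0$ depend only on $c_0$ and on the exponent $s$ introduced below. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\Ball(z,r)$ for a closed ball.

A \emph{cover of scale $H$} is a family of sets $L_n$ whose union is the set of fine nodes, with points $z_n\in\overline\Omega$ at mutual distances at least $H$, such that $|x_p-z_n|\le2H$ for $p\in L_n$. For a fine simplex $S$, let $\sigma(S)$ be the set of those $n$ for which $L_n$ contains a vertex of $S$. If $n\in\sigma(S)$ then $S\subset\Ball(z_n,3H)$, so that $|\sigma(S)|\le C$.

The matrix $\alpha$ is \emph{admissible} if
\begin{equation}\label{eq:alpha}
\sum_n\alpha_{pn}=1\ \text{ for all }p,\qquad \alpha_{pn}=0\ \text{ for }p\notin L_n.
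\end{equation}
Coarse graphs are simple: they have no loop, and at most one edge joins two vertices. We write $e=\overline{mn}$ for an edge directed from $m$ to $n$. The triple $(\alpha,\Srond^H,\beta)$ is \emph{compatible} if it satisfies \eqref{eq:comm}, \eqref{eq:alpha} and
\begin{equation}\label{eq:beta}
\beta_{ie}\ne0,\quad e=\overline{mn}\quad\Longrightarrow\quad \{m,n\}\subset\sigma(i).
\end{equation}
This is the support constraint of~\cite{MNP}, where $\sigma(i)$ is denoted by $\widetilde C_i$. A compatible triple remains so when the sets $L_n$ are enlarged.

For $2\le s<\infty$, the scaled energies are
\[
K_s(\alpha)=\max_nH^{s-d}\int_\Omega|\grad\phi_n|^s,\qquad
E(\beta)=\max_eH^{2-d}\bigl(\|\lambda_e\|^2+H^2\|\curl\lambda_e\|^2\bigr).
\]
Both are of order one for nested meshes. The Friedrichs and Hölder inequalities, together with \eqref{eq:comm} and \eqref{eq:alpha}, give
\begin{equation}\label{eq:basic}
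\|\phi_n\|\le CH\|\grad\phi_n\|,\qquad c\le K_2(\alpha)\le CK_s(\alpha)^{2/s},\qquad K_2(\alpha)\le CE(\beta).
\end{equation}

For $d=3$ we also consider a solver. Let $a(u,v)=\int_\Omega(\curl u\cdot\curl v+u\cdot v)$. Let $V_0$ be the span of the $\lambda_e$ and, for $n\ge1$, let $V_n$ be the space of fine edge fields vanishing outside $\Ball(z_n,4H)$. The two-level additive Schwarz operator $P$ is the sum of the $a$-orthogonal projections of the fine edge space onto $V_0,V_1,\dots$; its condition number is denoted by $\kappa$. The subdomains overlap generously, whatever the cover. We define $\kappa_{\rm nod}$ in the same way from the nodal elements, the $\phi_n$ and the inner product of $H^1(\Omega)$.

Given $u=\sum_eu_e\lambda_e$, put $u_{mn}=-u_{nm}=u_e$ if $e=\overline{mn}$, and $u_{mn}=0$ if $m$ and $n$ are not joined. All the lower bounds start from the following fact.

\begin{lemma}\label{lem:two}
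Consider a compatible triple and a fine edge $i$ with $\sigma(i)\subset\{m,n\}$, $m\ne n$. Then $u$ and $u_{mn}\grad\phi_n$ have the same coefficient on $i$. If $m$ and $n$ are not joined, the coefficient of $\grad\phi_n$ on $i$ is zero.
\end{lemma}

Indeed, by \eqref{eq:beta} only an edge $e$ joining $m$ and $n$ can have $\beta_{ie}\neq0$. The $(i,n)$ entry of \eqref{eq:comm} reads $(G^h\alpha)_{in}=\beta_{ie}G^H_{en}$ if this edge exists, and $(G^h\alpha)_{in}=0$ otherwise. As a consequence, $\curl u$ vanishes on each element $T$ with $|\sigma(T)|\le2$, and has zero flux through each fine triangle $S$ with $|\sigma(S)|\le2$.

Let $Q$ be the union of the elements with $|\sigma(T)|\ge4$. Its scaled capacity
\[
\gamma=\inf\bigl\{\|\xi\|^2+H^2\|\grad\xi\|^2:\ \xi\text{ Lipschitz on }\overline\Omega,\ \xi=1\text{ on }Q\bigr\}
\]
depends on the cover alone.

\begin{proposition}\label{prop:cap}
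Let $d=3$. For every cover of scale $H$ and every compatible triple,
\[
\kappa_{\rm nod}\le CK_2(\alpha)\qquad\text{and}\qquad \frac{c}{H^2+\gamma}\le\kappa\le CE(\beta).
\]
\end{proposition}

For the examples, $1/H$ is an integer. The \emph{coarse mesh} is the Kuhn mesh of step $H$, in which each cell of the Cartesian grid is cut into $d!$ simplices around the direction $(1,\dots,1)$. Its vertices are the $z_n$, and its hat functions are
\begin{equation}\label{eq:hat}
b_n(x)=\Bigl(1-\max_{0\le j,k\le d}(X_j-X_k)\Bigr)_+,\qquad X_0=0,\quad (X_1,\dots,X_d)=\frac{x-z_n}H .
\end{equation}
They satisfy $|\grad b_n|\le\sqrt2/H$. For $t\ge0$ such that $\eps:=t+h/H\le1/12$, we define a cover of scale $H$ by
\begin{equation}\label{eq:cover}
L^t_n=\Bigl\{p:\ b_n(x_p)\ge\frac1{d+1}-t\Bigr\}.
\end{equation}
Each $L^t_n$ is the set of nodes in a convex polytope. The fine mesh is arbitrary. If it is the Kuhn mesh of step $H/k$ in the cube, then $L^0_n$ is the ball of centre $z_n$ and radius $\lfloor3k/4\rfloor$ in the fine graph, and this is the least radius for which these balls cover the nodes.

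\begin{proposition}\label{prop:balls}
Let $d=3$ and consider the cover \eqref{eq:cover}.
\begin{itemize}
\item[(i)] Every compatible triple satisfies $E(\beta)\ge c/\eps$ and $\kappa\ge c\min(\eps^{-1},H^{-2})$.
\item[(ii)] Some compatible triple satisfies $K_2(\alpha)\le C$, $\kappa_{\rm nod}\le C$, $E(\beta)\le C/\eps$ and $\kappa\le C/\eps$.
\end{itemize}
\end{proposition}

For $t=0$ the least edge energy is thus of order $H/h$, although the nodal method converges uniformly. The next statement gives the worst case over all covers, and the assumption on $\alpha$ that removes the loss.

\begin{proposition}\label{prop:worst}
Let $d\in\{2,3\}$ and $2\le s<\infty$.
\begin{itemize}
\item[(i)] Suppose that $s\le d$, that $1/H$ is an integer and that $H/h\ge C$. There is a cover of scale $H$ having an admissible $\alpha$ with $K_s(\alpha)\le C$, on which every compatible triple satisfies $E(\beta)\ge c(H/h)^{4-s}$. If $d=3$, every compatible triple also satisfies $\kappa\ge c\min\bigl((H/h)^{4-s},H^{-2}\bigr)$.
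\item[(ii)] On any cover of scale $H$, each admissible $\alpha$ with $K_s(\alpha)\le A$ belongs to a compatible triple with $E(\beta)\le C_A(H/h)^{4-s}$ if $s\le d$, and $E(\beta)\le C_A$ if $s>d$. Here $C_A$ depends only on $A$, $s$ and $c_0$.
\end{itemize}
\end{proposition}

The supports used in (i) have small holes. In the plane, holes are the only obstruction.

\begin{proposition}\label{prop:plane}
Let $d=2$, and consider a cover of scale $H$ such that the complement of each $L_n$ induces a connected subgraph of the fine graph. Each admissible $\alpha$ belongs to a compatible triple with $E(\beta)\le\exp(CK_2(\alpha))$.

The exponential is necessary. The cover \eqref{eq:cover} satisfies the assumption and has an admissible $\alpha$ with $K_2(\alpha)\le C\log(1/\eps)$, but all its compatible triples satisfy $E(\beta)\ge c\eps^{-2}$.
\end{proposition}

\section{The steps of the proof of the lower bounds}

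Throughout this section the triple is compatible, $u\in V_0$ and $B=\curl u$.

\medskip\noindent\textbf{First step.} We reduce the lower bounds for $\kappa$ to the study of one linear form. Let $d=3$. Fix a smooth function $\eta$ of integral one, with compact support in $(1/4,3/4)^3$, and set
\[
F=(0,0,\eta),\qquad \ell(v)=\int_\Omega F\cdot\curl v,\qquad \mu_n=\sup_{v\in V_n\setminus\{0\}}\frac{\ell(v)^2}{a(v,v)}\quad(n\ge0).
\]
Let $U$ be the fine edge field such that $a(U,v)=\ell(v)$ for all fine $v$. The field $\frac12(0,0,1)\times x$ belongs to the fine space and $\ell$ takes the value $1$ on it. Hence $a(U,U)\ge c$.

Let $n\ge1$. If $\Ball(z_n,4H)$ misses the support of $F$, then $\mu_n=0$. Otherwise this ball lies in $\Omega$, so that $\int\curl v=0$ for $v\in V_n$. We may then replace $F$ by $F-F(z_n)$ in $\ell(v)$, which gives $\mu_n\le CH^5$. There are at most $CH^{-3}$ indices, and therefore $a(PU,U)=\sum_{n\ge0}\mu_n\le\mu_0+CH^2$. The largest eigenvalue of $P$ is at least one, so
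\begin{equation}\label{eq:kappa}
\kappa\ge c/(H^2+\mu_0).
\end{equation}
Note that $\mu_0$ is the energy of the Galerkin approximation of $U$ in $V_0$. When $\mu_0\to0$, the coarse space locks.

\medskip\noindent\textbf{Second step.} We bound $\mu_0$ by the capacity. For a set $\tau$ of three coarse indices, let $D_\tau$ be the union of the elements with $\sigma(T)=\tau$. By Lemma~\ref{lem:two}, $B$ vanishes outside $Q\cup\bigcup_\tau D_\tau$.

Consider a fine face $S=T\cap T'$ with $\sigma(T)=\tau\ne\sigma(T')$. If $|\sigma(T')|\ge4$, then $S\subset Q$. If not, $\sigma(S)\subset\tau\cap\sigma(T')$ has at most two elements, and the normal component $B\cdot\nu$, which is constant on $S$, is zero. Thus $(1-\xi)B\cdot\nu=0$ on $\Omega\cap\partial D_\tau$ whenever $\xi=1$ on $Q$.

Choose $n\in\tau$, and put $F_\tau=F(z_n)$ and $g_\tau(x)=F_\tau\cdot(x-z_n)$. Either $F_\tau=0$ or $D_\tau\subset\Omega$. Since $B$ is divergence free, we obtain in both cases
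\[
\int_{D_\tau}(1-\xi)F_\tau\cdot B=\int_{D_\tau}g_\tau\,B\cdot\grad\xi .
\]
It follows that
\[
\ell(u)=\int_\Omega\xi F\cdot B+\sum_\tau\int_{D_\tau}\bigl((1-\xi)(F-F_\tau)+g_\tau\grad\xi\bigr)\cdot B .
\]
The sets $D_\tau$ have disjoint interiors, and $|F-F_\tau|+|g_\tau|\le CH$ on $D_\tau$. Hence $|\ell(u)|\le C(H+\|\xi\|+H\|\grad\xi\|)\|B\|$, and $\mu_0\le C(H^2+\gamma)$. With \eqref{eq:kappa}, this proves the lower bound of Proposition~\ref{prop:cap}.

\medskip\noindent\textbf{Third step.} We show that, on the cover \eqref{eq:cover}, the fluxes through the coarse triangles do not depend on $\beta$. The bound on $\grad b_n$ gives
\begin{equation}\label{eq:deep}
n\in\sigma(T)\quad\Longrightarrow\quad b_n\ge\frac1{d+1}-2\eps\ge\frac1{12}\ \text{ on }T .
\end{equation}
Let $\Delta$ be a simplex of the coarse mesh, of any dimension, and let $|y|\le H/24$ with $\Delta+y\subset\overline\Omega$. If $x\in T\cap(\Delta+y)$ and $n\in\sigma(T)$, then $b_n(x-y)\ge1/12-\sqrt2/24>0$. Therefore
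\begin{equation}\label{eq:star}
T\cap(\Delta+y)\neq\emptyset\quad\Longrightarrow\quad\sigma(T)\text{ consists of vertices of }\Delta .
\end{equation}
Taking a vertex for $\Delta$, we find $\phi_n(z_m+y)=\delta_{mn}$. Take next an edge $[z_m,z_n]$. By Lemma~\ref{lem:two}, $u=u_{mn}\grad\phi_n$ on every element meeting $\Delta+y$, so the line integral of $u$ along $\Delta+y$ is $u_{mn}$. As $\phi_n$ is not constant on this segment, the lemma also shows that $m$ and $n$ are joined in $\Srond^H$.

Finally, let $\tau$ be a coarse triangle with vertices $l,m,n$. By Stokes' theorem,
\begin{equation}\label{eq:flux}
\text{the flux of $B$ through $\tau+y$ is }\ \omega_\tau:=u_{lm}+u_{mn}+u_{nl}.
\end{equation}
For $d=2$, the flux means the integral of the scalar $B$.

\medskip\noindent\textbf{Fourth step.} We deduce the lower bounds for the cover \eqref{eq:cover}. Let $e$ join the vertices $l$ and $m$ of a coarse triangle $\tau=lmn$, and take $u=\lambda_e$, so that $|\omega_\tau|=1$.

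Let $d=3$, and let $\Delta$ be a coarse tetrahedron with vertices $k,l,m,n$. Define on $\Delta$
\[
\xi=\min\bigl(1,\ \eps^{-1}(\tfrac14-2\eps-b_k)_+\bigr).
\]
Since $\eps\le1/12$, we have $\xi=1$ on $\tau$. By \eqref{eq:deep}, $\xi=0$ on $T\cap\Delta$ whenever $k\in\sigma(T)$. Suppose that $B\ne0$ on an element $T$ meeting a face of $\Delta$ other than $\tau$. Then $|\sigma(T)|\ge3$, and \eqref{eq:star} forces $k\in\sigma(T)$. Hence $\xi B$ vanishes on these three faces, and
\[
\Bigl|\int_\Delta B\cdot\grad\xi\Bigr|=|\omega_\tau|=1 .
\]
At almost every point where the integrand is not zero, we have $b_k\ge\frac14-3\eps$ and $\sigma(T)=\{l,m,n\}$. All four barycentric coordinates are then at least $\frac14-3\eps$. Such points lie in a tetrahedron of volume $(12\eps)^3|\Delta|$. Since $|\grad\xi|\le\sqrt2/(\eps H)$, the Cauchy--Schwarz inequality gives
\[
H\|\curl\lambda_e\|^2\ge c/\eps .
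\]

Let $Z$ be the set of barycentres of the coarse elements. By \eqref{eq:deep} and \eqref{eq:star}, $Q$ lies within a distance $r=C\eps H$ of $Z$. The test function $\min\bigl(1,(2-\dist(x,Z)/r)_+\bigr)$ shows that $\gamma\le CH^{-3}(r^3+H^2r)\le C\eps$. Together with the second step, this proves Proposition~\ref{prop:balls}(i).

For $d=2$, the part of $\tau$ where $B\ne0$ satisfies $b_l,b_m,b_n\ge\frac13-2\eps$, so its area is at most $C\eps^2H^2$. Since $|\int_\tau B|=1$, we get $H^2\|\curl\lambda_e\|^2\ge c\eps^{-2}$, the lower bound of Proposition~\ref{prop:plane}.

\medskip\noindent\textbf{Fifth step.} We construct the cover of Proposition~\ref{prop:worst}(i). Take $t=1/24$ and $M=\lceil(H/h)^{d-s}\rceil$. The balls of radius $H/48$ centred at the barycentres of the coarse triangles are disjoint. When $H/h$ is large, each contains at least $c(H/h)^d\ge M$ fine triangles without common vertices; we mark $M$ of them.

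In the ball attached to $\tau=lmn$, the functions $b_l,b_m,b_n$ exceed $1/3-1/24$. All nodes of this ball thus belong to $L^t_l\cap L^t_m\cap L^t_n$. For each marked triangle, we keep its first vertex in $L^t_l$ only, its second in $L^t_m$ only, and its third in $L^t_n$ only. This defines a smaller cover, to which the third step still applies.

For any compatible triple on the new cover, the rows of $\alpha$ at the marked vertices are unit vectors. By Lemma~\ref{lem:two}, the coefficients of $u$ around a marked triangle are $u_{lm}$, $u_{mn}$ and $u_{nl}$. Its flux is therefore $\omega_\tau$, and an element $T$ containing it satisfies $\int_T|B|^2\ge ch^{d-4}\omega_\tau^2$. No element contains two marked triangles, so
\begin{equation}\label{eq:marked}
\|B\|^2\ge cMh^{d-4}\sum_\tau\omega_\tau^2 .
\end{equation}
For $u=\lambda_e$ as in the fourth step, we obtain $H^{4-d}\|\curl\lambda_e\|^2\ge c(H/h)^{4-s}$.

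It remains to bound $\mu_0$ when $d=3$. For a coarse tetrahedron $\Delta$ with barycentre $x_\Delta$ and for $|y|\le H/24$, put $F_\Delta=F(x_\Delta)$ and $g_\Delta(x)=F_\Delta\cdot(x-y-x_\Delta)$. Replacing $F$ by $F_\Delta$ on $\Delta+y$ and using the divergence theorem, we find
\[
\Bigl|\ell(u)-\sum_{\Delta:\,F_\Delta\neq0}\int_{\partial\Delta+y}g_\Delta\,B\cdot\nu\Bigr|\le CH\|B\| .
\]
All the faces occurring here lie inside $\Omega$. We group the two contributions of each face $\tau=\Delta\cap\Delta'$, and write
\[
g_\Delta-g_{\Delta'}=F_\Delta\cdot(x_{\Delta'}-x_\Delta)+(F_\Delta-F_{\Delta'})\cdot(x-y-x_{\Delta'}).
\]
The first term is a constant of modulus at most $CH$, and the second is at most $CH^2$ on $\tau+y$. By \eqref{eq:flux}, the face contributes at most $CH|\omega_\tau|+CH^2\int_{\tau+y}|B|$. The mean of the last integral over $|y|\le H/24$ is at most $C/H$ times the integral of $|B|$ over the $H$-neighbourhood of $\tau$. These neighbourhoods have bounded overlap, so
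\[
|\ell(u)|\le CH\|B\|+CH\sum_\tau|\omega_\tau|\le C\Bigl(H+\sqrt{h/(MH)}\Bigr)\|B\| .
\]
The last inequality uses \eqref{eq:marked} and the fact that there are at most $CH^{-3}$ coarse triangles. Hence $\mu_0\le C(H^2+(h/H)^{4-s})$, and \eqref{eq:kappa} gives the bound on $\kappa$.

The energy bounds of the last two steps hold for the curl term alone, and for every edge of the coarse mesh. They therefore also apply to the mean of the energies over these edges.

\section{Construction of coarse functions attaining the bounds}\label{sec:constr}

We denote by $\alpha_p$ the row of index $p$ of $\alpha$, and likewise for other matrices. Admissible matrices will be obtained by normalising rows $w_p$ of nonnegative weights, for which
\begin{equation}\label{eq:norm}
\Bigl|\frac{w_q}{|w_q|_1}-\frac{w_p}{|w_p|_1}\Bigr|_1\le\frac{2|w_q-w_p|_1}{|w_p|_1}.
\end{equation}

\medskip\noindent\textbf{Nodal functions of the examples.} On the cover \eqref{eq:cover}, let $w_{pn}=b_n(x_p)-\frac1{d+1}+\eps$ for $p\in L^t_n$, and $w_{pn}=0$ otherwise. This weight is within $h/H$ of $(b_n(x_p)-\frac1{d+1}+t)_+$. Hence $|w_q-w_p|_1\le Ch/H$ along each fine edge. Moreover,
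\[
|w_p|_1\ge\eps+\max_nb_n(x_p)-\frac1{d+1}\ge\eps+c\dist(x_p,Z)/H .
\]
For $\alpha_p=w_p/|w_p|_1$, we deduce from \eqref{eq:norm} that $|\grad\phi_n(x)|\le C/(\eps H+\dist(x,Z))$. Integration over $\Omega\cap\Ball(z_n,3H)$ yields
\begin{equation}\label{eq:K}
K_2(\alpha)\le C,\quad K_4(\alpha)\le C/\eps\quad(d=3);\qquad K_2(\alpha)\le C\log(1/\eps)\quad(d=2).
\end{equation}

For $t=1/24$ we have $|\grad\phi_n|\le C/H$. Replacing the rows at the marked vertices by the prescribed unit vectors makes $\alpha$ admissible for the cover of the fifth step. Each $\phi_n$ changes on at most $CM$ elements, where its gradient is at most $C/h$. Thus $K_s(\alpha)\le C+CM(H/h)^{s-d}\le C$, which completes Proposition~\ref{prop:worst}(i).

\medskip\noindent\textbf{Edge functions.} We apply Whitney's formula to a second partition of unity and correct the result by gradients. For $\psi=\alpha$, the matrix below is the prolongation of~\cite{BDV}.

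\begin{lemma}\label{lem:whitney}
Let $\alpha$ and $\psi$ be admissible for the same cover of scale $H$, with $\psi\ge0$. There is a compatible triple $(\alpha,\Srond^H,\beta)$ such that $E(\beta)\le C\bigl(K_4(\psi)+K_2(\alpha)^2\bigr)$.
\end{lemma}

\begin{proof}
Join two distinct indices when they belong to a common set $\sigma(i)$. For two rows $v,v'$ and $e=\overline{mn}$, let $(v\wedge v')_e=v_mv'_n-v_nv'_m$. If both rows have sum one and are supported in $\sigma(i)$, then $(v\wedge v')G^H=v'-v$. For the fine edge $i$ from $p$ to $q$, define
\[
\beta_i=\psi_p\wedge\psi_q+\psi_q\wedge\alpha_q-\psi_p\wedge\alpha_p .
\]
Then \eqref{eq:beta} holds and $\beta_iG^H=\alpha_q-\alpha_p$, which is \eqref{eq:comm}.

Let $\chi_n=\sum_p\psi_{pn}\phi^h_p$. The oriented sum of the rows $\beta_i$ around a fine triangle $pqr$ is $(\psi_q-\psi_p)\wedge(\psi_r-\psi_p)$. Hence $|\curl\lambda_e|\le C|\grad\chi_m|\,|\grad\chi_n|$, and $H^{4-d}\|\curl\lambda_e\|^2\le CK_4(\psi)$.

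For the $L^2$ norm we write
\[
\beta_i=\psi_p\wedge(\psi_q-\psi_p)+\psi_p\wedge(\alpha_q-\alpha_p)+(\psi_q-\psi_p)\wedge\alpha_q .
\]
In the first two terms we use $0\le\psi\le1$. In the third we use Hölder's inequality and the Sobolev inequality $\|\phi_n\|_{L^4}^2\le CH^{d/2}K_2(\alpha)$. This gives
\[
H^{2-d}\|\lambda_e\|^2\le C\bigl(K_2(\psi)+K_2(\alpha)+K_4(\psi)^{1/2}K_2(\alpha)\bigr),
\]
and we conclude by \eqref{eq:basic}.
\end{proof}

With $\psi=\alpha$, this lemma and \eqref{eq:K} give the energy bounds of Proposition~\ref{prop:balls}(ii).

For Proposition~\ref{prop:worst}(ii) with $s\le d$, we obtain $\psi$ from the weights $w_{pn}=|\alpha_{pn}|$, which satisfy $|w_p|_1\ge1$. Then $|\grad\chi_n|$ is bounded both by $C\sum_m|\grad\phi_m|$ and by $C/h$. Hence $K_4(\psi)\le CA(H/h)^{4-s}$, and the lemma applies.

In the remaining cases we use the Lebesgue number of the cover. Say that the cover has \emph{margin} $r$ if, for each $p$, some $L_n$ contains all nodes at distance less than $r$ from $x_p$. The weights $w_{pn}=\min\bigl(r,\dist(x_p,\{x_q:q\notin L_n\})\bigr)$ then satisfy $|w_p|_1\ge r$, and $|w_q-w_p|_1\le Ch$ along fine edges. Thus $|\grad\chi_n|\le C/r$, and Lemma~\ref{lem:whitney} provides a triple with
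\begin{equation}\label{eq:margin}
E(\beta)\le C\bigl((H/r)^4+K_2(\alpha)^2\bigr).
\end{equation}
If $s>d$, Morrey's inequality gives $|\phi_n(x)-\phi_n(x')|\le CA^{1/s}(|x-x'|/H)^{1-d/s}$. At each node some $\phi_n$ is at least $c$, and it stays positive within a distance $H/C_A$. The cover has this margin, and Proposition~\ref{prop:worst}(ii) follows.

\medskip\noindent\textbf{The plane.} The argument is that of the Courant--Lebesgue lemma. Under the assumption of Proposition~\ref{prop:plane}, suppose that the margin $r<H$ fails at $p$. For every $n$, there is a node outside $L_n$ at distance less than $r$ from $x_p$. Some corner of $\Omega$ is outside $L_n$ and satisfies $|x-x_p|_\infty>H$. These two nodes are joined by a fine path on which $\phi_n=0$.

For $r<\rho<H$, the curve $\Gamma_\rho=\{x\in\overline\Omega:|x-x_p|_\infty=\rho\}$ is connected, has length at most $8\rho$, and meets all these paths. Since $\sum_n\phi_n=1$, we have for almost every $\rho$
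\[
1\le\Bigl(\int_{\Gamma_\rho}\sum_n|\grad\phi_n|\Bigr)^2\le C\rho\int_{\Gamma_\rho}\sum_n|\grad\phi_n|^2 .
\]
Dividing by $\rho$ and integrating gives $\log(H/r)\le CK_2(\alpha)$. With a larger constant, the cover therefore has margin $H\exp(-CK_2(\alpha))$. The upper bound follows from \eqref{eq:margin} and \eqref{eq:basic}.

We must still check that the cover \eqref{eq:cover} satisfies the assumption. Let $p\notin L^t_n$. One of the affine functions $f=1-X_j+X_k$ in \eqref{eq:hat} has $f(x_p)<\frac13-t$. Since $\Omega$ is convex, each node which does not minimise $f$ on $\overline\Omega$ has a neighbour where $f$ is smaller. A path outside $L^t_n$ thus leads from $p$ to a boundary node minimising $f$. The minimum is an integer, being attained at a corner, so $b_n=0$ at this node. Finally, $\{b_n>0\}\cap\partial\Omega$ is empty or an arc, so the boundary nodes where $b_n=0$ are joined along $\partial\Omega$. Proposition~\ref{prop:plane} is proved.

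\medskip\noindent\textbf{Upper bounds for the condition numbers.} Let $d=3$. The largest eigenvalue of $P$ is at most $C$, by bounded overlap. The smallest is at least $1/\Lambda$ if every fine $u$ can be written $\sum_{n\ge0}v_n$ with $v_n\in V_n$ and $\sum a(v_n,v_n)\le\Lambda a(u,u)$; see~\cite[Chapter~2]{TW}. The same holds in the nodal case.

Let $\bar f_n$ be the mean of a function $f$ on $\Omega_n=\Omega\cap\Ball(z_n,3H)$. For $|z_n-z_k|\le6H$, Poincaré's inequality gives
\begin{equation}\label{eq:poincare}
\|f-\bar f_k\|^2_{L^2(\Omega_k)}+H^3|\bar f_n-\bar f_k|^2\le CH^2\|\grad f\|^2_{L^2(\Omega\cap\Ball(z_k,9H))}.
\end{equation}
Let $\theta_{pn}$ be obtained by normalising the weights $(3H-|x_p-z_n|)_+$. These numbers vary by at most $Ch/H$ along a fine edge.

For a fine nodal function $f$, put $f_0=\sum_n\bar f_n\phi_n$. On $\Omega_k$ we have $f_0-\bar f_k=\sum_n(\bar f_n-\bar f_k)\phi_n$. By \eqref{eq:basic} and \eqref{eq:poincare},
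\[
H^{-2}\|f-f_0\|^2+\|\grad f_0\|^2\le CK_2(\alpha)\|\grad f\|^2 .
\]
Multiplying the nodal values of $f-f_0$ by $\theta_{pn}$ defines local functions $f_n$, with $f=\sum_{n\ge0}f_n$ and
\begin{equation}\label{eq:nodsplit}
\sum_{n\ge0}\|\grad f_n\|^2\le CK_2(\alpha)\|\grad f\|^2,\qquad \sum_{n\ge0}\|f_n\|^2\le CK_2(\alpha)\|f\|_{H^1}^2 .
\end{equation}
Hence $\kappa_{\rm nod}\le CK_2(\alpha)$.

For a fine edge field $u$ we use the regular decomposition, as in~\cite{HX}. There is $\Psi\in H^1(\Omega)^3$ with $\curl\Psi=\curl u$ and $\|\Psi\|_{H^1}\le C\|\curl u\|$. Its edge interpolant $\Pi\Psi$ is well defined, has the same curl, and satisfies $\|\Psi-\Pi\Psi\|\le Ch\|\Psi\|_{H^1}$; see~\cite{Hip,HX}. Thus $u=\Pi\Psi+\grad f$, where $f$ is a fine nodal function and $\|\grad f\|^2\le Ca(u,u)$. The gradient is split by \eqref{eq:nodsplit}, because \eqref{eq:comm} ensures that $\grad f_0\in V_0$.

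To split $\Pi\Psi$, let $g_n$ be the fine nodal interpolant of $\phi_n(x)\,\bar\Psi_n\cdot(x-z_n)$, and put
\[
v_0=\sum_{e=\overline{mn}}\bar\Psi_m\cdot(z_n-z_m)\,\lambda_e,\qquad R\Psi=v_0+\sum_n\grad g_n .
\]
Here $\grad g_n\in V_n$. If $\Psi$ is constant, \eqref{eq:comm} gives $v_0=\grad\sum_n(\Psi\cdot z_n)\phi_n$, and so $R\Psi=\Psi$. In general $|z_n-z_m|\le6H$ when $\lambda_e\ne0$. With \eqref{eq:basic}, this yields
\[
\int_{\Omega_k}\Bigl(|v_0|^2+H^2|\curl v_0|^2+\sum_n|\grad g_n|^2\Bigr)\le CE(\beta)H^3\max_{|z_n-z_k|\le6H}|\bar\Psi_n|^2 .
\]
We apply this first to $\Psi$, and then to $\Psi-\bar\Psi_k$ using \eqref{eq:poincare}. Summing over $k$, we find
\[
a(v_0,v_0)+\sum_n\|\grad g_n\|^2+H^{-2}\|\Psi-R\Psi\|^2\le CE(\beta)\|\Psi\|_{H^1}^2 .
\]
There remains the fine field $v=\Pi\Psi-R\Psi$. Multiply its coefficient on each edge by $\theta_{pn}$, where $p$ is the first node of the edge. This gives fields $v_n\in V_n$, $n\ge1$, of sum $v$, with
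\[
\sum_{n\ge1}a(v_n,v_n)\le C\bigl(\|\curl v\|^2+H^{-2}\|v\|^2\bigr)\le CE(\beta)\,a(u,u).
\]
Hence $\kappa\le CE(\beta)$. This completes Propositions~\ref{prop:cap} and~\ref{prop:balls}.

\medskip\noindent\textbf{Two consequences.} On any graph satisfying the connectivity condition of~\cite{MNP}, the spanning tree solution obeys $|\beta_{ie}|\le|\alpha_q-\alpha_p|_1$ for the edge $i$ from $p$ to $q$, since it is a flow on a tree. An inverse inequality then gives $E(\beta)\le CK_2(\alpha)(H/h)^2$. By Proposition~\ref{prop:worst}(i) with $s=2$, optimising both the graph and the cycle parameters gains only a constant factor in the worst case. A uniform bound requires a further condition, such as a margin of order $H$ in \eqref{eq:margin}.

The lower bound for the energy also applies to hierarchies with a fixed coarsening ratio. Take nested Kuhn meshes of the cube with ratio $5$, and supports of graph radius $3$ between consecutive levels. Conditions \eqref{eq:comm}--\eqref{eq:beta} pass to products of prolongations, the support of a coarse node being the union of those of the intermediate nodes it contains. After $j$ levels these supports have radius at most $3(1+5+\dots+5^{j-1})<\frac34\,5^j$, so they are contained in the sets $L^0_n$. For $j\ge2$, and as long as $H\le1/40$, the edge functions of level $j$ thus have scaled energy at least $c\,5^j$, whatever compatible triples are chosen on the successive levels. No bound on the nodal energy of such products is claimed.

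\begin{thebibliography}{99}
\bibitem{BDV} T. Boonen, G. Deliége, S. Vandewalle, On algebraic multigrid methods derived from partition of unity nodal prolongators, Numer. Linear Algebra Appl. 13 (2006) 105--131.
\bibitem{BCL} H. Brezis, J.-M. Coron, E.H. Lieb, Harmonic maps with defects, Comm. Math. Phys. 107 (1986) 649--705.
\bibitem{Hip} R. Hiptmair, Finite elements in computational electromagnetism, Acta Numer. 11 (2002) 237--339.
\bibitem{HX} R. Hiptmair, J. Xu, Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces, SIAM J. Numer. Anal. 45 (2007) 2483--2509.
\bibitem{MBV} J. Mandel, M. Brezina, P. Van\v{e}k, Energy optimization of algebraic multigrid bases, Computing 62 (1999) 205--228.
\bibitem{MNP} F. Musy, L. Nicolas, R. Perrussel, Gradient-prolongation commutativity and graph theory, C. R. Acad. Sci. Paris, Ser. I 341 (2005) 707--712; arXiv:math/0701505.
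\bibitem{MNPS} F. Musy, L. Nicolas, R. Perrussel, M. Schatzman, Compatible coarse nodal and edge elements through energy functionals, SIAM J. Sci. Comput. 29 (2007) 1315--1337.
\bibitem{NP} A. Napov, R. Perrussel, Algebraic analysis of two-level multigrid methods for edge elements, Electron. Trans. Numer. Anal. 51 (2019) 387--411.
\bibitem{RS} S. Reitzinger, J. Schöberl, An algebraic multigrid method for finite element discretizations with edge elements, Numer. Linear Algebra Appl. 9 (2002) 223--238.
\bibitem{Shen} T. Shen, J. Brannick, R. Falgout, K. Kahl, J. Schroder, Nodal coarsening and approximate ideal interpolation for $H(\mathrm{curl})$ in algebraic multigrid, arXiv:2602.23613.
\bibitem{TW} A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.
\bibitem{TG} R. Tuminaro, C. Glusa, A structure preserving H-curl algebraic multigrid method for the eddy current equations, arXiv:2506.08284.
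\end{thebibliography}

\end{document}
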